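# A SHORT PROOF OF STRONG CONVERGENCE FOR THE VISCOSITY ALTERNATING RESOLVENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Yao and Wang for the over-relaxed viscosity alternating resolvent algorithm, applied to two maximal monotone operators with a common zero in a Hilbert space. Under slightly weaker conditions than theirs on the parameters, every ball about the solution is eventually invariant under an exact double step. The distance from the iterates to such a ball then contracts, up to the errors. This gives convergence without errors and under all fourteen of their error criteria at once.

**Keywords.** Alternating resolvents; Invariant ball; Maximal monotone operator; Over-relaxation; Viscosity approximation.

**2020 MSC.** 47H05, 47J25, 65K05.

## 1. INTRODUCTION

Finding a point in the intersection of two closed convex sets is a special case of the following problem. Given maximal monotone operators $A$ and $B$ on a real Hilbert space $H$, find

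$$x\in S:=A^{-1}(0)\cap B^{-1}(0). \tag{1.1}$$

We assume throughout that $S\neq\emptyset$. A natural method is to apply the resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J^B_\mu=(I+\mu B)^{-1}$ in turn. Even for one operator, this can fail to converge in norm [7]. The usual remedy is a vanishing pull towards an anchor, due to Halpern [8], or towards the value of a contraction, due to Moudafi [11].

In 2002, Xu [13] proved strong convergence of an anchored proximal point algorithm with summable errors. In 2012, Boikanyo and Moroşanu [4] treated an anchored scheme with two operators. In 2017, Cui and Ceng [5] allowed a contraction and over-relaxation for one operator. In 2019, Boikanyo and Makgoeng [3] did so for two operators, with relative errors inside the resolvents.

In 2024, Yao and Wang [14] studied the algorithm

$$x_{2n+1}=\alpha_nf(x_{2n})+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\qquad n\ge0, \tag{1.2}$$

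$$x_{2n}=\lambda_nf(x_{2n-1})+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}x_{2n-1}+e'_n,\qquad n\ge1. \tag{1.3}$$

Here $x_0,e_n,e'_n\in H$, the map $f:H\to H$ is $q$-Lipschitz with $q\in[0,1)$, and

$$\alpha_n,\lambda_n\in(0,1),\quad \gamma_n,\sigma_n\in(0,2),\quad \beta_n,\mu_n>0,\quad \alpha_n+\delta_n+\gamma_n=\lambda_n+\rho_n+\sigma_n=1.$$

They assumed that

$$\begin{gathered}
\alpha_n\to0,\quad\lambda_n\to0,\quad \sum\alpha_n=\sum\lambda_n=\infty,\quad \inf\beta_n>0,\quad\inf\mu_n>0,\\
\limsup\gamma_n<2,\quad\limsup\sigma_n<2,\quad \frac{\alpha_n+\lambda_n}{\gamma_n}\to0,\quad\frac{\alpha_n+\lambda_n}{\sigma_n}\to0.
\end{gathered} \tag{1.4}$$

They proved that $x_n$ converges strongly to the point $z=P_Sf(z)$, first without errors [14, Theorem 3.1] and then under any of fourteen error criteria [14, Theorem 3.2].

The shortest proofs we know for results of this kind follow a common plan. One bounds the exact orbit and derives a recursion for its squared distance to $z$. The remainder in that recursion is controlled only at suitably selected indices. These come from Maingé's lemma [10], as in [1] and in the two-case proof analysed in [6], from its later variants [9, 12], or, in [14], from a separate proof that a certain upper limit is finite. Errors are typically handled afterwards, by comparing two orbits.

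In this paper, we study the iteration maps instead of an orbit. The usual boundedness argument shows that *large* balls about $z$ are invariant. We show that under (1.4), and indeed under weaker conditions, *every* ball about $z$ is eventually invariant under the exact double step. That step is eventually a contraction, so convergence follows from one linear inequality. No bound on the orbit, selection lemma, or second orbit is needed.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $P_Cx$ is the unique $y\in C$ with $\langle x-y,p-y\rangle\le0$ for all $p\in C$.

Let $M$ be a maximal monotone operator, possibly set-valued. By Minty's theorem, $J^M_r=(I+rM)^{-1}$ is single-valued and defined on all of $H$ for $r>0$. By definition, $(x-J_r^Mx)/r\in M(J_r^Mx)$. Maximal monotonicity also gives

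$$0\in Mp\iff \langle y-p,y'\rangle\ge0\ \text{ whenever } y'\in My. \tag{2.1}$$

In particular, $S$ is closed and convex. The contraction $P_Sf$ has a unique fixed point $z$, which is the unique solution of

$$z\in S,\qquad \langle f(z)-z,p-z\rangle\le0\quad\text{for all }p\in S. \tag{2.2}$$

Apart from these textbook facts, we use only that bounded sequences in $H$ have weakly convergent subsequences. The first two lemmas are standard, and we include their proofs.

**Lemma 2.1.** *Let $M$ be maximal monotone with $0\in Mz$, and let $r,\gamma>0$ and $\alpha\in(0,1)$. Put $R=I-J^M_r$ and $T=I+\alpha(f-I)-\gamma R$.*

(i) *If $\gamma\le2(1-\alpha)$, then $T$ is Lipschitz with constant $1-(1-q)\alpha$.*

(ii) *For every $x\in H$,*
$$\|Tx-z\|^2-\|x-z\|^2+\gamma(2-\gamma)\|Rx\|^2\le2\alpha\langle f(x)-x,Tx-z\rangle.$$

*Proof.* Monotonicity gives $\langle Rx-Ry,x-y\rangle\ge\|Rx-Ry\|^2$. Hence, for $c\ge0$,

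$$\|c(x-y)-\gamma(Rx-Ry)\|^2\le c^2\|x-y\|^2-\gamma(2c-\gamma)\|Rx-Ry\|^2.$$

For (i), take $c=1-\alpha$ to see that $T-\alpha f$ is $(1-\alpha)$-Lipschitz. For (ii), take $c=1$ and $y=z$. Since $Rz=0$, the left side is

$$\|Tx-z-\alpha(f(x)-x)\|^2\ge\|Tx-z\|^2-2\alpha\langle f(x)-x,Tx-z\rangle.\qquad\square$$

**Lemma 2.2.** *Let $M$ be maximal monotone and $\inf r_n>0$. If $u_n\rightharpoonup p$ and $u_n-J^M_{r_n}u_n\to0$, then $0\in Mp$.*

*Proof.* If $y'\in My$, then $\langle y-J^M_{r_n}u_n,\ y'-(u_n-J^M_{r_n}u_n)/r_n\rangle\ge0$. The first entry tends weakly to $y-p$ and the second strongly to $y'$. Now apply (2.1). $\square$

The last lemma is a variant of [13, Lemma 2.5] that tolerates a shift of index in the errors.

**Lemma 2.3.** *Let $d_n,c_n\ge0$ and $t_n\in[0,1]$ satisfy $\sum c_n<\infty$, $t_n\to0$ and $\sum t_n=\infty$. If*

$$d_{n+1}\le(1-t_n)d_n+c_n+o(t_{n-1}+t_n+t_{n+1})$$

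*for large $n$, then $d_n\to0$.*

*Proof.* Fix $\eta>0$ and put

$$D_n=d_n-4\eta+\eta(t_{n-1}-t_n)+\sum_{k\ge n}c_k=d_n-4\eta+o(1).$$

From some index $N$ on, the last term in the hypothesis is at most $\eta(t_{n-1}+t_n+t_{n+1})$, and $D_n\le d_n-3\eta$. Then

$$D_{n+1}-D_n\le-t_n(d_n-3\eta)\le-t_nD_n.$$

Thus $D_{n+1}\le D_N\prod_{k=N}^n(1-t_k)\to0$, so $\limsup d_n\le4\eta$. Let $\eta\to0$. $\square$

## 3. MAIN RESULTS

We keep the setting of (1.2)–(1.3), with $S\ne\emptyset$ and $z=P_Sf(z)$. Put $\tau_n=\alpha_n+\lambda_n$ and consider the conditions

- (C1) $\sum\tau_n=\infty$;
- (C2) $\inf\beta_n>0$ and $\inf\mu_n>0$;
- (C3) $\dfrac{\tau_n}{\gamma_n(2-\gamma_n)}\to0$ and $\dfrac{\tau_n}{\sigma_n(2-\sigma_n)}\to0$.

The algorithm reads $x_{2n}=V_nx_{2n-1}+e'_n$ and $x_{2n+1}=U_nx_{2n}+e_n$, where

$$U_n=I+\alpha_n(f-I)-\gamma_n(I-J^A_{\beta_n}),\qquad V_n=I+\lambda_n(f-I)-\sigma_n(I-J^B_{\mu_n}).$$

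Condition (C3) implies that $\tau_n\to0$, and that $2\tau_n\le\min\{2-\gamma_n,2-\sigma_n\}$ for large $n$. For such $n$, Lemma 2.1(i) shows that

$$U_n,V_n\text{ are nonexpansive and }U_nV_n\text{ is }(1-t_n)\text{-Lipschitz}, \tag{3.1}$$

where $t_n=(1-q)\max\{\alpha_n,\lambda_n\}$. We first consider the exact double step $U_nV_n$.

**Theorem 3.1.** *Assume* (C2) *and* (C3)*. Let $K$ be the closed ball with centre $z$ and radius $\varepsilon>0$. Then $U_nV_n(K)\subset K$ for all sufficiently large $n$.*

*Proof.* Otherwise, for infinitely many $n$ there are points

$$u_n\in K,\qquad v_n=V_nu_n,\qquad w_n=U_nv_n\notin K.$$

All limits below are taken along these $n$, and we may assume that $u_n\rightharpoonup p$. The three sequences are bounded, by (3.1) and because $U_nz\to z$ and $V_nz\to z$.

Put $a_n=v_n-J^A_{\beta_n}v_n$ and $b_n=u_n-J^B_{\mu_n}u_n$. Apply Lemma 2.1(ii) to both steps and add. Since $\|w_n-z\|>\|u_n-z\|$, we obtain

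$$\begin{aligned}
&\gamma_n(2-\gamma_n)\|a_n\|^2+\sigma_n(2-\sigma_n)\|b_n\|^2\\
&\qquad\le2\alpha_n\langle f(v_n)-v_n,w_n-z\rangle+2\lambda_n\langle f(u_n)-u_n,v_n-z\rangle.
\end{aligned} \tag{3.2}$$

The right side is $O(\tau_n)$, so $a_n,b_n\to0$ by (C3). Therefore

$$v_n-u_n=\lambda_n(f(u_n)-u_n)-\sigma_nb_n\to0,\qquad w_n-v_n=\alpha_n(f(v_n)-v_n)-\gamma_na_n\to0.$$

Hence $v_n\rightharpoonup p$ and $w_n\rightharpoonup p$, and Lemma 2.2 with (C2) gives $p\in S$. Moreover, each inner product in (3.2) differs by $o(1)$ from $\langle f(w_n)-w_n,w_n-z\rangle$. Since $f$ is $q$-Lipschitz and $w_n\notin K$,

$$\langle f(w_n)-w_n,w_n-z\rangle\le\langle f(z)-z,w_n-z\rangle-(1-q)\varepsilon^2.$$

This upper bound tends to $\langle f(z)-z,p-z\rangle-(1-q)\varepsilon^2$, which is negative by (2.2). So the right side of (3.2) is eventually negative, while the left side is nonnegative. This is a contradiction. $\square$

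Convergence now follows, with or without errors.

**Theorem 3.2.** *Let $S\neq\emptyset$, and let $\{x_n\}$ be generated by* (1.2)–(1.3)*. Assume* (C1)–(C3)*, and suppose that*

$$\|e_n\|+\|e'_n\|\le c_n+o(\tau_{n-1}+\tau_n+\tau_{n+1}) \tag{3.3}$$

*for some summable sequence $c_n\ge0$. Then $x_n$ converges strongly to $z=P_Sf(z)$, the unique solution of* (2.2)*.*

*Proof.* Fix $\varepsilon>0$, let $K$ be as in Theorem 3.1, and put $d_n=\operatorname{dist}(x_{2n-1},K)$. For large $n$, the point $U_nV_nP_Kx_{2n-1}$ lies in $K$. Hence, by (3.1),

$$\begin{aligned}
d_{n+1}&\le\|U_n(V_nx_{2n-1}+e'_n)+e_n-U_nV_nP_Kx_{2n-1}\|\\
&\le(1-t_n)d_n+\|e_n\|+\|e'_n\|.
\end{aligned}$$

Since $(1-q)\tau_n/2\le t_n\le\tau_n$, Lemma 2.3 gives $d_n\to0$. As $\varepsilon$ was arbitrary, $x_{2n-1}\to z$. Finally, for large $n$,

$$\|x_{2n}-z\|\le\|x_{2n-1}-z\|+\lambda_n\|f(z)-z\|+\|e'_n\|\to0.\qquad\square$$

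**Remark 3.3.** Theorem 3.2 contains both theorems of Yao and Wang. Their conditions (1.4) imply (C1)–(C3), because $2-\gamma_n$ and $2-\sigma_n$ are then bounded away from zero. Taking $e_n=e'_n=0$ gives [14, Theorem 3.1]. In each of the criteria (a)–(n) of [14, Theorem 3.2],

- $\|e_n\|$ is summable, or is $o(\alpha_n)$, $o(\lambda_n)$ or $o(\lambda_{n+1})$;
- $\|e'_n\|$ is summable, or is $o(\alpha_n)$, $o(\lambda_n)$ or $o(\alpha_{n-1})$.

All sixteen combinations satisfy (3.3). Criterion (a) is printed in [14] with "$\le\infty$", which would impose no condition, and we read it as "$<\infty$".

Condition (C3) also allows $\gamma_n$ and $\sigma_n$ to tend to $2$. Condition (C1) requires only one of $\sum\alpha_n$ and $\sum\lambda_n$ to diverge, as in earlier work of Boikanyo and Moroşanu on a related scheme (see [6, Theorem 1.1]).

Taking $f$ constant gives the anchored algorithm, and recovers [14, Corollary 3.4].

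**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, if $f\equiv u$ for some $u\in H$, then $x_n\to P_Su$.*

**Remark 3.5.** The idea that residuals must vanish along steps that move away from the solution is familiar from Maingé's method [10]. The closest argument to Theorem 3.1 that we know is the proof of [2, Lemma 3.1], which examines the indices at which a real sequence crosses a fixed level upwards. The weak cluster point argument is also classical, and appears in [14].

What is different here is that these ideas are applied to arbitrary points of a ball, and the distance to that ball replaces the squared distance to $z$. Points of a ball are bounded from the outset, and the resulting recursion has no remainder other than the errors. This removes the boundedness induction (Step 1 in [14]), the finiteness argument for the upper limit (Step 3 in [14]) together with the selection lemmas [9, 10, 12] that could replace it, and the comparison of exact and perturbed orbits.
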